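# A Third Expert Structure in Contaminated Mixture of Experts: Inverse Hyperbolic Sine Prompts and Planar Cubature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the advantage of non-linear experts in the contaminated mixture of experts extends when $k$ prompts are fitted. Yan et al. (2025a) trace this advantage to the absence of a heat equation between the expert parameters and the variance. Their proof sets aside one activation, the inverse hyperbolic sine. We show that this activation has a regime of its own. For $k$ prompts with a shared unknown variance and weights bounded below, the local minimax rate around a single prompt is $n^{-1/(2r)}$, where $r-1$ is the largest degree of a positive $k$-node cubature formula for the Gaussian law on the plane. Hence $r$ has order $\sqrt k$, in every input dimension. This completes a trichotomy for analytic activations: $r=2k$ for linear and logarithmic ones, and $r=2$ for all the rest. The maximum likelihood estimator attains each rate up to a logarithm. If the prompts have their own variances, an inverse hyperbolic sine expert is exactly a mixture of nearby experts, and $O(\log^2 n)$ prompts rule out uniformly consistent estimation.

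## 1 INTRODUCTION

The contaminated mixture of experts (MoE) models fine-tuning by mixing a frozen pre-trained model with a trainable expert, called a prompt. Yan et al. (2025a) analyze a single Gaussian prompt with mean $\sigma(a^\top x+b)$ and find two behaviors. A linear $\sigma$ couples the bias to the variance through the heat equation, which slows estimation. Their Proposition 3 states that a non-linear $\sigma$ removes this coupling. They leave several prompts as an open direction.

The proof of that proposition (their Appendix D.4) excludes the functions $\pm\log(z+c_1+\sqrt{(z+c_1)^2+c_2})+C$, that is, inverse hyperbolic sines. We show that the exclusion hides an interaction of every order, and we compute its statistical cost.

**Problem setting.** The input $X$ has a known positive density on a compact convex set $\mathcal X\subset\mathbb R^d$ with non-empty interior. Write $\tilde x=(x,1)$ and $\theta=(a,b)$. We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with conditional density

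$$p_{\lambda,G}=(1-\lambda)f_0+\lambda f_G,\qquad f_G(y|x)=\int f\big(y\,|\,\sigma(\theta^\top\tilde x),\nu\big)\,dP(\theta).\tag{1}$$

Here $f_0$ is the known pre-trained model, $f(\cdot|\mu,\nu)$ is the Gaussian density with mean $\mu$ and variance $\nu$, and $G=(P,\nu)$. The measure $P$ lives on a compact convex set $\Theta$, and $\nu\in[\nu_-,\nu_+]\subset(0,\infty)$. The activation is locally Lipschitz on an open interval $J$ containing all values $\theta^\top\tilde x$.

Fix $k\ge2$. The class $\mathcal G_k$ consists of the $G$ with $P=\sum_{i=1}^k\pi_i\delta_{\theta_i}$ and all $\pi_i\ge\pi_0$; atoms may coincide. The floor $\pi_0>0$ is any sufficiently small constant, given $k$. Such a floor is customary (Ho et al., 2022), and we also bound the effect of removing it.

Our reference point is a single prompt $G_*=(\delta_{\theta^*},\nu^*)$ with proportion $\lambda^*\in(0,1]$, which may vanish as $n$ grows. We assume that $(\theta^*,\nu^*)$ is an interior point, that $a^*\ne0$, and that no other $\theta\in\Theta$ gives the same expert on $\mathcal X$. Put $z=z(x)=(\theta^*)^\top\tilde x$. We assume that $\sigma$ is not constant on the range $I$ of $z$.

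**Maximum likelihood estimation (MLE).** The estimator $(\widehat\lambda_n,\widehat G_n)$ maximizes $\sum_i\log p_{\lambda,G}(Y_i|X_i)$ over $[0,1]\times\mathcal G_k$. We state upper and lower bounds over the same local class,

$$\Xi_n=\{(\lambda,G)\in[0,1]\times\mathcal G_k:\ h(p_{\lambda,G},p_{\lambda^*,G_*})\le n^{-1/2}\}.$$

**Related works.** Ho et al. (2022) obtain the rate $n^{-1/4}$ for over-specified Gaussian MoE under an algebraic independence condition. For linear experts, they and Nguyen et al. (2024) express the rate through the polynomial system of Ho and Nguyen (2016). Zhang and Zhang (2026) prove that this system has order $2k$. The Gauss–Hermite construction behind that order appears in Wu and Yang (2020), and Bui (2026) extends it to an unknown shared covariance matrix. Later work on contaminated MoE treats softmax gates and classification (Yan et al., 2025b, 2026).

Le et al. (2026) show that parameter PDEs obstruct the identifiability of infinite mixtures. Nguyen and Nguyen (2026) describe exact cancellations in location-scale Gaussian mixtures by stopped Brownian motion. We know of no earlier rates for inverse hyperbolic sine experts, and of no earlier MoE exponent of order $\sqrt k$.

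**Challenges.** For $\sigma=\operatorname{arcsinh}$, the identity $(z\partial_z)^2+\partial_z^2=(\sqrt{1+z^2}\,\partial_z)^2$ gives

$$\Big[(\theta^\top\nabla_\theta)^2+\partial_b^2\Big]f\big(y|\sigma(\theta^\top\tilde x),\nu\big)=2\,\partial_\nu f\big(y|\sigma(\theta^\top\tilde x),\nu\big).\tag{2}$$

*(i) Two directions.* Equation (2) needs both a dilation and a translation of the parameters, so one-dimensional quadrature does not apply.

*(ii) Non-commutativity.* The two operations do not commute, and the mixing law that solves (2) is not Gaussian. An exact exponent requires discretizing that law with no more atoms than a Gaussian would need.

**Table 1.** The exponent $r$ in the local minimax rate $(n(\lambda^*)^2)^{-1/(2r)}$. The degree $D(k)$ is defined in Section 2.

| Expert $\sigma$ | Theorems | $r$ | $r$ for $k=2,\dots,9$ |
|---|---|---|---|
| regular (sigmoid, tanh, softplus, …) | 6 | $2$ | 2, 2, 2, 2, 2, 2, 2, 2 |
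| inverse hyperbolic sine | 2, 3 | $D(k)+1\asymp\sqrt k$ | 2, 3, 4, 4, 5, 6, 6, 6 |
| linear or logarithmic | 6 | $2k$ | 4, 6, 8, …, 18 |

**Contributions.**

*1. An exact intermediate exponent.* We find the rate for inverse hyperbolic sine prompts. The lower bound combines the identity of Bougerol (1983), in the form due to Alili et al. (1997), with a lifting lemma. That lemma turns any planar Gaussian cubature formula into a family of prompts with the same weights.

*2. A classification.* No analytic activation other than the linear, logarithmic and inverse hyperbolic sine ones has an exponent that depends on $k$.

*3. Exact non-identifiability.* With individual variances, these are also the only analytic activations for which an expert is a mixture of arbitrarily close other experts.

**Organization.** Section 2 gives the definitions and the classification. Section 3 treats the inverse hyperbolic sine and Section 4 the other activations. Section 5 works out small cases, and Section 6 concludes. Proofs are in the Appendices.

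**Notations.** We write $V$ and $h$ for the total variation and Hellinger distances between joint laws of $(X,Y)$, normalized so that $V\le\sqrt2\,h$. With $W_2$ the quadratic Wasserstein distance, our metric on prompts is

$$W(G,G')=\big(W_2^2(P,P')+|\nu-\nu'|\big)^{1/2}.$$

The vector $Z=(Z_1,Z_2)$ is standard Gaussian, and $\mathbf e=(0_d,1)$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed model, including $k$ and $G_*$, but not on $n\ge2$ or $\lambda^*$.

## 2 PRELIMINARIES

We use a uniform variant of the distinguishability condition of Yan et al. (2025a).

**Definition 1 (Distinguishability).** The model $f_0$ is distinguishable if $\mathbb E_X\int|f_0-\eta_1f_G-\eta_2f_{G_*}|\,dy$ is bounded away from zero over all real $\eta_1,\eta_2$ and all $G$ with at most $k$ atoms.

**Proposition 1.** *Suppose that, with positive probability, $f_0(\cdot|X)$ does not agree almost everywhere with an entire function. Then $f_0$ is distinguishable.*

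This covers Student, Laplace and logistic noise. The proof is in Appendix D.1. Density estimation needs no condition on $f_0$; the following standard bound is proved in Appendix C.

**Theorem 1.** *Uniformly over $(\lambda,G)\in[0,1]\times\mathcal G_k$, we have $\mathbb E_{\lambda,G}\,h(p_{\widehat\lambda_n,\widehat G_n},p_{\lambda,G})\lesssim\sqrt{\log n/n}$.*

Next we isolate the activations that can interact with the variance.

**Definition 2 (Regularity).** The activation $\sigma$ is regular if no polynomial $q$ of degree at most two, non-negative on $\mathbb R$, satisfies $q\cdot(\sigma')^2=1$ almost everywhere on $I$.

**Proposition 2 (Classification).** *A $C^1$ activation fails to be regular exactly when it has one of the following forms on $I$, with $\alpha\neq0$ and $s>0$:*

$$\alpha z+\beta,\qquad \alpha\log|z-c|+\beta,\qquad \alpha\operatorname{arcsinh}\Big(\frac{z-c}{s}\Big)+\beta.$$

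The proof is in Appendix D.2. We call $\sigma$ *linear*, *logarithmic* or an *inverse hyperbolic sine* when the corresponding formula holds on all of $J$. An analytic activation is therefore regular or of one of these types. Affine changes of $Y$ and $\theta$ reduce the types to $z$, $\log z$ and $\operatorname{arcsinh}z$, and we use these forms in the proofs.

**Definition 3 (Cubature degree).** Let $D(k)$ be the largest $D$ for which there are positive weights $\pi_i$ and points $g_1,\dots,g_k\in\mathbb R^2$ such that $\sum_i\pi_iR(g_i)=\mathbb ER(Z)$ for every polynomial $R$ of degree at most $D$.

The classical bounds (Stroud, 1971) are

$$2\lfloor\sqrt k\rfloor\ \le\ D(k)+1\ \le\ \sqrt{8k+1}-1.\tag{3}$$

The left bound comes from the product of two Gauss–Hermite rules. For the right bound, let $m=\lfloor D(k)/2\rfloor$. No non-zero polynomial of degree at most $m$ vanishes at all nodes, because its square is integrated exactly. Hence $k\ge\binom{m+2}2$.

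## 3 INVERSE HYPERBOLIC SINE EXPERT $\sigma$

In this section $\sigma$ is an inverse hyperbolic sine and $r=D(k)+1$. Write $\|g\|_x^2=\int g(y)^2/f_{G_*}(y|x)\,dy$. The rates follow from two matching statements about the prompts alone.

**Proposition 3.** *All $G\in\mathcal G_k$ satisfy $V(f_G,f_{G_*})\gtrsim W(G,G_*)^r$. Without the floor on the weights, the bound holds with $r+2$ in place of $r$.*

**Proposition 4.** *For all small $\epsilon>0$ there is $G_\epsilon=(P_\epsilon,\nu_\epsilon)\in\mathcal G_k$ with*

$$W_2(P_\epsilon,\delta_{\theta^*})\asymp W(G_\epsilon,G_*)\asymp\epsilon,\qquad \sup_x\|f_{G_\epsilon}-f_{G_*}\|_x\lesssim\epsilon^r.$$

They are proved in Appendices A.2 and B.2.

### 3.1 When $f_0$ is distinguishable

**Theorem 2 (MLE rates).** *If $f_0$ is distinguishable, then*

$$\sup_{\Xi_n}\mathbb E|\widehat\lambda_n-\lambda|\lesssim\sqrt{\frac{\log n}n},\qquad \sup_{\Xi_n}\mathbb E\,W(\widehat G_n,G)\lesssim\Big(\frac{\log n}{n(\lambda^*)^2}\Big)^{\frac1{2r}}.$$

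The proof is in Appendix A.3. The proportion keeps its parametric rate, while the rate for the prompts deteriorates with $k$. No estimator avoids this.

**Theorem 3 (Minimax lower bounds).** *If $f_0\ge cf_{G_*}$ for some $c>0$ and $n(\lambda^*)^2\ge1$, then*

$$\inf_{\overline P_n}\sup_{\Xi_n}\mathbb E\,W_2(\overline P_n,P)\gtrsim\big(n(\lambda^*)^2\big)^{-\frac1{2r}}.$$

The proof is in Appendix B.3. Both theorems apply to Student, Laplace and logistic models with bounded location and fixed scale. They match in $n$ and $\lambda^*$ up to the logarithm.

### 3.2 When the prompts merge into $f_0$

Now let $f_0=f_{G_*}$, so that $G_*$ holds the pre-trained parameters. For one non-linear prompt at distance $\epsilon$ from $G_*$, Theorem 9 of Yan et al. (2025a) estimates $\lambda$ at rate $n^{-1/2}\epsilon^{-2}$, up to a logarithm. This rate fails for $k\ge3$, even when the prompts are known. Let

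$$\mathcal R_n(G)=\inf_{\overline\lambda_n}\sup_{\lambda\in[0,1]}\mathbb E_{\lambda,G}|\overline\lambda_n-\lambda|.$$

**Theorem 4 (Minimax rates).** *If $f_0=f_{G_*}$, then for all small $\epsilon>0$,*

$$\sup\{\mathcal R_n(G):G\in\mathcal G_k,\ W(G,G_*)\ge\epsilon\}\asymp\min\{1,\ n^{-1/2}\epsilon^{-r}\}.$$

The proof is in Appendix B.3.

### 3.3 When the prompts have their own variances

For a probability measure $H$ on $\Theta\times[\nu_-,\nu_+]$, put $f_H=\int f(\cdot|\sigma(\theta^\top\tilde x),\nu)\,dH(\theta,\nu)$. The lower bounds above hold in this larger model, and the cancellation can now be exact.

**Theorem 5 (Non-identifiability).** *For every small $\rho>0$ there is a compact set $\Gamma$, all of whose points are at distance of order $\rho$ from $(\theta^*,\nu^*)$, with the following properties.*

*(i) Some probability measure $H$ on $\Gamma$ satisfies $f_H=f_{G_*}$.*

*(ii) For every $k$, some probability measure $H_k$ on $\Gamma$ with at most $k$ atoms satisfies $V(f_{H_k},f_{G_*})\le Ce^{-c\sqrt k}$, where $C,c>0$ do not depend on $k$.*

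The proof is in Appendix B.4. For $k\ge C'\log^2n$, the two $n$-sample laws in (ii) have total variation distance tending to zero, whatever $f_0$ and $\lambda$ are. Yet every atom of $H_k$ stays a fixed distance from the single prompt. No estimator is then uniformly consistent.

## 4 OTHER EXPERTS $\sigma$

**Theorem 6 (MLE rates and minimax lower bounds).** *Propositions 3 and 4 and Theorems 2–4 hold with $r=2k$ if $\sigma$ is linear or logarithmic. They hold with $r=2$ if $\sigma$ is regular and $C^2$. Moreover, for every regular $\sigma$:*

*(i) $V(f_G,f_{G_*})\gtrsim W(G,G_*)^2$, with one constant for all probability measures $P$ on $\Theta$ and all $\nu$;*

*(ii) $V(f_H,f_{G_*})\gtrsim\int\|(\theta,\nu)-(\theta^*,\nu^*)\|^2dH$ for all $H$ supported in a fixed small neighborhood of $(\theta^*,\nu^*)$.*

The proof is in Appendices A.2, A.4 and B.2. The exponent $2k$ for linear experts, and the exponent $2$ under algebraic independence, are known from the works cited above. We include them to complete the classification. Part (ii) is the converse of Theorem 5(i).

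## 5 WORKED EXAMPLES

**Small numbers of prompts.** With equal weights, the equilateral triangle and the square of circumradius $\sqrt2$ have degrees 2 and 3. The origin with weight $1/2$, together with a regular pentagon or hexagon of circumradius 2, has degree 4 or 5.

By the argument after (3), degrees 2, 4 and 6 need at least 3, 6 and 10 nodes. For a centrally symmetric planar density, degree $2m-1$ needs at least $\binom{m+1}2+\lfloor m/2\rfloor$ nodes (Möller, 1979). So degrees 3 and 5 need at least 4 and 7 nodes. This gives the middle row of Table 1.

**Four explicit prompts.** The mixture

$$\frac14\sum_{s_1,s_2=\pm1}f\big(y\,|\operatorname{arcsinh}(e^{s_1\epsilon}z+s_2\epsilon),\ \nu^*-\epsilon^2\big)$$

is even in $\epsilon$, and its $\epsilon^2$ coefficient vanishes by (2). It therefore equals $f_{G_*}+O(\epsilon^4)$ at every input, which is the source of the rate $n^{-1/8}$.

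## 6 DISCUSSION

With several prompts, the division into linear and non-linear experts becomes a division into three classes. The non-linear logarithm is as slow as a linear expert. The inverse hyperbolic sine is intermediate, because its prompts must fill out a plane of parameters in order to imitate noise.

**Practical implications.** Sigmoid, tanh and softplus prompts keep the exponent 2 however many are fitted. For any other $C^1$ activation, Proposition 2 lists the three forms to check.

**Limitations and future directions.** Our rates are local around one prompt, and are not worst-case rates over $\mathcal G_k$. The exact exponent uses a shared variance and a floor on the weights. Without the floor, it lies between $D(k)+1$ and $D(k)+3$. With individual variances we prove only that it is at least $D(k)+1$, and whether it still has order $\sqrt k$ remains open.

---

# Supplement

Throughout, $\Delta=\theta-\theta^*$, $u=\sigma(\theta^\top\tilde x)-\sigma(z)$ and $t=\nu^*-\nu$. We write $V_x$ for the total variation distance between $f_G(\cdot|x)$ and $f_{G_*}(\cdot|x)$, and $V=\mathbb EV_X$.

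## A PROOFS FOR PARAMETER ESTIMATION RATES

### A.1 Two lemmas

Let $\Psi(s)=\int e^{su}dP-e^{ts^2/2}$. The characteristic functions of $f_G(\cdot|x)$ and $f_{G_*}(\cdot|x)$ differ by $e^{i\omega\sigma(z)-\nu\omega^2/2}\Psi(i\omega)$. Hence, for every $P$,

$$\sup_{|\omega|\le2}|\Psi(i\omega)|\lesssim V_x.\tag{4}$$

It follows that

$$V\to0\quad\text{implies}\quad t\to0.\tag{5}$$

Indeed, any weak limit point $(P,\nu)$ has $V=0$, so its entire function $\Psi$ vanishes for almost every $x$. Since $u$ is bounded, $e^{ts^2/2}$ is then of exponential type, which forces $t=0$.

**Lemma 1.** *Let $\gamma_j(t)$ be the $j$-th derivative of $e^{ts^2/2}$ at $s=0$. If $P$ has at most $k$ atoms, with any weights, then $|\int u^jdP-\gamma_j(t)|\le C_{j,k}V_x$.*

*Proof.* Let $u_1,\dots,u_k$ be the values of $u$ at the atoms. The operator $\prod_i(\partial_s-u_i)$ annihilates $\int e^{su}dP$. It maps $e^{ts^2/2}$ to a polynomial of degree at most $k$ times $e^{ts^2/2}$. Therefore

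$$(\partial_s-ts)^{k+1}\prod_{i=1}^k(\partial_s-u_i)\,\Psi=0.$$

This is a monic linear equation of order $2k+1$ with polynomial coefficients. Its solutions are entire, and depend continuously on $(t,u_1,\dots,u_k)$ and on the initial vector at $0$.

Let the parameters range over a compact set and the initial vector over the unit sphere. There $|\Psi^{(j)}(0)|$ is bounded, while $\sup_{|\omega|\le2}|\Psi(i\omega)|$ is continuous and positive. By homogeneity the first quantity is at most a constant times the second. Now apply (4). ∎

**Lemma 2.** *(a) As $\Delta\to0$, $\mathbb E_X|u^2-\sigma'(z)^2(\Delta^\top\tilde X)^2|=o(\|\Delta\|^2)$.*

*(b) For even $N\ge2$, $\mathbb E_Xu^N\gtrsim\|\Delta\|^N$ on $\Theta$.*

*(c) If $\sigma$ is regular, then $\mathbb E_X|\sigma'(z)^2\tilde X^\top M\tilde X-s|\gtrsim\operatorname{tr}M+|s|$ for all $M\succeq0$ and $s\in\mathbb R$.*

*Proof.* The law of $z(X)$ is equivalent to Lebesgue measure on $I$. By dominated convergence, $u=\sigma'(z)\Delta^\top\tilde X+o(\|\Delta\|)$ in $L^2$, which gives (a).

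Since $\sigma'\ne0$ on a subset of $I$ of positive measure, the form $\mathbb E\,\sigma'(z)^2(\Delta^\top\tilde X)^2$ is positive definite. This gives (b) for $N=2$ near $\theta^*$. Identifiability and compactness give it elsewhere, and Jensen's inequality handles larger $N$.

If (c) fails, compactness gives $(M,s)\ne0$ with $M\succeq0$ and $\sigma'(z)^2\tilde x^\top M\tilde x=s$ almost everywhere. Positive definiteness of the form above shows that $s>0$. The polynomial $\tilde x^\top M\tilde x$ is then constant on almost every level set of $z$ in $\mathcal X$, so its derivatives orthogonal to $a^*$ vanish identically. Thus it equals $s\,q(z)$ on $\mathbb R^d$, where $\deg q\le2$ and $q\ge0$ on $\mathbb R$. This contradicts regularity. ∎

### A.2 Proof of Proposition 3

We treat the three non-regular types together. Suppose that $V=o(W^r)$ along a sequence in $\mathcal G_k$, where $W=W(G,G_*)>0$. As $W$ is bounded and $r\ge2$, we have $V=o(W^2)$, and $t\to0$ by (5). Lemmas 1 and 2(b) give

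$$0\le\int\|\Delta\|^2dP\lesssim t+CV.$$

Hence eventually $t>0$ and $t\asymp W^2$.

The floor on the weights keeps each $(\theta_i-\theta^*)/\sqrt t$ bounded. Along a subsequence these vectors converge to some $\zeta_i$, and the weights converge to some $\pi_i>0$. Divide the bound of Lemma 1 by $t^{j/2}$, integrate over $x$ and pass to the limit. By continuity in $x$,

$$\sum_i\pi_i\big(\sigma'(z)\,\zeta_i^\top\tilde x\big)^j=\mathbb EZ_1^j\qquad\text{for all }x\in\mathcal X,\ j\le r.\tag{6}$$

If $r=2k$, this is impossible at any single $x$. The square of the monic polynomial with roots $\sigma'(z)\zeta_i^\top\tilde x$ would have Gaussian expectation zero.

Now let $\sigma=\operatorname{arcsinh}$, so that $\sigma'(z)^{-2}=1+z^2$. The case $j=2$ of (6) reads

$$\sum_i\pi_i\zeta_i\zeta_i^\top=\theta^*(\theta^*)^\top+\mathbf e\mathbf e^\top.$$

Each $\zeta_i$ is therefore of the form $g_{i1}\theta^*+g_{i2}\mathbf e$. Equation (6) becomes

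$$\sum_i\pi_i(g_{i1}z+g_{i2})^j=(1+z^2)^{j/2}\,\mathbb EZ_1^j=\mathbb E(Z_1z+Z_2)^j\qquad(z\in I,\ j\le r).$$

Comparing coefficients of $z$ shows that $(\pi_i,g_i)$ is a cubature formula of degree $r=D(k)+1$, a contradiction.

Without the floor, let $N\le r+2$ be the least even integer above $r$, and suppose that $V=o(W^N)$. Again $t\asymp W^2$. Lemmas 1 and 2(b) give $\int\|\Delta\|^NdP\lesssim t^{N/2}$. The laws of $\Delta/\sqrt t$ thus have a weak limit point with at most $k$ atoms, and their $r$-th powers are uniformly integrable. Since $|u|\lesssim\|\Delta\|$, we obtain (6) and the same contradiction. ∎

### A.3 Proof of Theorem 2

For any $(\lambda,G)$, put $h=h(p_{\lambda,G},p_{\lambda^*,G_*})$. We have

$$p_{\lambda,G}-p_{\lambda^*,G_*}=(\lambda^*-\lambda)(f_0-f_G)+\lambda^*(f_G-f_{G_*}).$$

Distinguishability gives $|\lambda-\lambda^*|\lesssim h$. The same identity then gives $\lambda^*V(f_G,f_{G_*})\lesssim h$. By Proposition 3,

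$$|\lambda-\lambda^*|+\lambda^*W(G,G_*)^r\lesssim h.$$

Apply this to the true parameter in $\Xi_n$, for which $h\le n^{-1/2}$. Apply it also to the MLE, for which $\mathbb Eh\lesssim\sqrt{\log n/n}$ by Theorem 1. Jensen's inequality and the triangle inequality finish the proof. ∎

### A.4 Proof of Theorem 6

Theorems 2–4 use the type of $\sigma$ only through Propositions 3 and 4. Given Appendices A.2 and B.2, it remains to prove (i) and (ii).

*(i)* Fix $\omega\in(0,1]$ such that $|\omega u|\le1$ always. Use (4) at $\omega$ and $2\omega$, with the identity $(1-\cos s)^2=\frac32-2\cos s+\frac12\cos2s$. This gives

$$\int(1-\cos\omega u)^2dP\lesssim t^2+V_x,\qquad \int(1-\cos\omega u)\,dP=\frac{\omega^2t}2+O(t^2+V_x).$$

Therefore $\int u^4dP$ and $|\int u^2dP-t|$ are both $O(t^2+V_x)$. By Lemma 2(b), $\int\|\Delta\|^4dP\lesssim t^2+V$.

For every $\eta>0$, the error in Lemma 2(a) is at most $\eta\|\Delta\|^2+C_\eta\|\Delta\|^4$ on $\Theta$. With $M=\int\Delta\Delta^\top dP$, Lemma 2(c) yields

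$$W^2=\operatorname{tr}M+|t|\lesssim\eta\operatorname{tr}M+C'_\eta(t^2+V).$$

Choose $\eta$ small. The claim follows when $|t|$ is below a small constant. Otherwise $V\gtrsim1$ by (5), and the claim holds because $W$ is bounded. No constant depends on the number of atoms.

*(ii)* Let $H$ be supported within distance $\rho$ of $(\theta^*,\nu^*)$, and let $V_x$ now refer to $f_H$. Put $S=\int(\|\Delta\|^2+t^2)\,dH$. For $\omega\in\{1,2\}$, comparing characteristic functions gives

$$O(V_x)=\int\cos(\omega u)e^{t\omega^2/2}dH-1=-\frac{\omega^2}2\int(u^2-t)\,dH+\frac{\omega^4}8\int t^2dH+O(\rho S).$$

Solving the two equations shows that $\int(u^2-t)\,dH$ and $\int t^2dH$ are $O(V_x+\rho S)$. Lemma 2(a) and (c) then give $S\lesssim V+o(1)S$ as $\rho\to0$. Take $\rho$ small. ∎

## B PROOFS FOR THE MINIMAX LOWER BOUNDS

### B.1 Bougerol's identity and the lifting lemma

Let $w,w'$ be independent standard Brownian motions, and put

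$$A_t=e^{w_t},\qquad B_t=e^{w_t}\int_0^te^{-w_s}dw'_s,\qquad \xi_t=(A_t-1,B_t).$$

The next lemma and its proof are due to Alili et al. (1997).

**Lemma 3.** *For every real $z$, the process $\operatorname{arcsinh}(A_tz+B_t)$ is a Brownian motion started at $\operatorname{arcsinh}z$, in the filtration of $(w,w')$.*

*Proof.* The process $C_t=A_tz+B_t$ solves $dC=C\,dw+dw'+\frac12C\,dt$. Itô's formula gives $d\operatorname{arcsinh}C=(C\,dw+dw')/\sqrt{1+C^2}$. Lévy's characterization applies. ∎

The process $\xi_t$ starts at $0$ and has generator

$$L=\tfrac12(U_1^2+U_2^2),\qquad U_1=(1+\xi_1)\partial_1+\xi_2\partial_2,\qquad U_2=\partial_2.$$

It has moments of all orders, and $L$ does not raise the degree of a polynomial. So for every polynomial $R$,

$$\mathbb ER(\xi_t)=\sum_{m\ge0}\frac{t^m}{m!}(L^mR)(0).\tag{7}$$

In particular, $\mathbb E\|\xi_t\|^{2m}=O(t^m)$.

We now approximate $\xi_t$ by a polynomial image of a Gaussian vector. Expansions of this kind go back to Cornish and Fisher (1938), and Davie uses them for diffusions. What we need is the degree bound, which lets a cubature formula pass through without loss.

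**Lemma 4 (Lifting).** *There are polynomial maps $Q_j:\mathbb R^2\to\mathbb R^2$ with $\deg Q_j\le j+1$ such that, for every $N$ and every polynomial $R$, the map $T_\epsilon(g)=g+\sum_{j=1}^N\epsilon^jQ_j(g)$ satisfies*

$$\mathbb ER(\xi_{\epsilon^2}/\epsilon)=\mathbb ER(T_\epsilon(Z))+O(\epsilon^{N+1}).$$

*Proof.* All generating functions below are formal power series in $\omega=(\omega_1,\omega_2)$.

*Step 1: the form of the cumulants.* Let $\eta_t$ be either $\xi_t$ or planar Brownian motion. In the second case take $U_i=\partial_i$; formula (7) holds in both. Let $\Phi(\eta,t)$ be a polynomial map into $\mathbb R^2$ with $\Phi(0,0)=0$. With $L$ acting on $\eta$, write

$$S=\log\big(e^{sL}e^{\omega\cdot\Phi}\big)=\sum_{m\ge0}s^mS_m.$$

Then $S_0=\omega\cdot\Phi$ and $\partial_sS=LS+\frac12\sum_i(U_iS)^2$, so

$$(m+1)S_{m+1}=LS_m+\frac12\sum_i\sum_{l=0}^m(U_iS_l)(U_iS_{m-l}).$$

By induction, $S_m$ is a polynomial in $(\eta,t,\omega)$ that has degree at most $m+1$ in $\omega$ and vanishes at $\omega=0$.

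Set $s=t$ and $\eta=0$. By (7), the series $\log\mathbb Ee^{\omega\cdot\Phi(\eta_t,t)}$ contains only monomials $t^m\omega^\beta$ with $m\ge1$ and $1\le|\beta|\le m+1$. Replace $(t,\omega)$ by $(\epsilon^2,\omega/\epsilon)$. Such a monomial becomes $\epsilon^j\omega^\beta$ with $j=2m-|\beta|\ge0$ and $|\beta|\le j+2$. Hence

$$\log\mathbb Ee^{\omega\cdot\Phi(\eta_{\epsilon^2},\epsilon^2)/\epsilon}=\sum_{j\ge0}\epsilon^jK_j(\omega),\tag{8}$$

where $K_j$ is a polynomial of degree at most $j+2$, has the parity of $j$, and vanishes at $0$.

*Step 2: induction.* We construct $Q_j$ with the parity of $j+1$. For $\xi_{\epsilon^2}/\epsilon$ the recursion gives $K_0=\|\omega\|^2/2$, which is the cumulant series of $Z$.

Suppose that $T=g+\sum_{i<j}\epsilon^iQ_i(g)$ has been constructed, and that the cumulant series of $T(Z)$ and $\xi_{\epsilon^2}/\epsilon$ agree modulo $\epsilon^j$. The degrees and parities of the $Q_i$ imply that $\epsilon T(g)=\Phi(\epsilon g,\epsilon^2)$ for a polynomial map $\Phi$ with $\Phi(0,0)=0$. Thus both series have the form (8). The $\epsilon^j$ coefficient for $\xi_{\epsilon^2}/\epsilon$ minus that for $T(Z)$ can therefore be written as

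$$\sum_\gamma(c_\gamma\cdot\omega)\,\omega^\gamma,\qquad c_\gamma\in\mathbb R^2,\quad|\gamma|\le j+1,\quad|\gamma|\equiv j+1\pmod2.$$

Set $Q_j=\sum_\gamma c_\gamma\mathrm{He}_\gamma$, where $\mathrm{He}_\gamma$ is the product Hermite polynomial. It has the required degree and parity. Recall that $\mathbb E[\mathrm{He}_\gamma(Z)e^{\omega\cdot Z}]=\omega^\gamma e^{\|\omega\|^2/2}$. Adding $\epsilon^jQ_j$ to $T$ therefore changes its cumulant series by $\epsilon^j\sum_\gamma(c_\gamma\cdot\omega)\omega^\gamma$ modulo $\epsilon^{j+1}$. The two series now agree modulo $\epsilon^{j+1}$.

After $N$ steps, all cumulants agree up to $O(\epsilon^{N+1})$. So do all moments, since they are polynomials in the cumulants. ∎

### B.2 Proof of Proposition 4

*Construction.* Take a cubature formula $(\pi_i,g_i)_{i\le k}$ of degree $D=D(k)=r-1$ whose nodes are not all zero. This is automatic if $D\ge2$, and for $k=2$ we use $\pm(0,1)$. Let $T_\epsilon$ come from Lemma 4 with $N=D$. Put

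$$\theta(\xi)=(1+\xi_1)\theta^*+\xi_2\mathbf e,\qquad P_\epsilon=\sum_i\pi_i\delta_{\theta(\epsilon T_\epsilon(g_i))},\qquad\nu_\epsilon=\nu^*-\epsilon^2.$$

The weights do not depend on $\epsilon$, so $G_\epsilon\in\mathcal G_k$ for small $\pi_0$ and $\epsilon$. The vectors $\theta^*$ and $\mathbf e$ are linearly independent, so both distances in the statement have order $\epsilon$.

*Moments.* Let $R$ be a polynomial. The coefficient of $\epsilon^j$ in $R(\epsilon T_\epsilon(g))$ has degree at most $j$ in $g$. The cubature formula integrates it exactly when $j\le D$. With Lemma 4, this gives

$$\sum_i\pi_iR(\epsilon T_\epsilon(g_i))=\mathbb ER(\epsilon T_\epsilon(Z))+O(\epsilon^r)=\mathbb ER(\xi_{\epsilon^2})+O(\epsilon^r).\tag{9}$$

*Densities.* Fix $x$ and let $F(\xi)=f(\cdot|\sigma(\theta(\xi)^\top\tilde x),\nu_\epsilon)$. At $\theta=\theta(\xi_{\epsilon^2})$, Lemma 3 shows that $u\sim N(0,\epsilon^2)$. Hence

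$$\mathbb EF(\xi_{\epsilon^2})=f_{G_*}(\cdot|x).$$

Let $F_D$ be the Taylor polynomial of $F$ at $\xi=0$, of degree $D$. On $\|\xi\|\le1$, each derivative of $F$ is a polynomial in $y$ with bounded coefficients times a Gaussian density. That density has bounded mean and variance in $[\nu^*/2,\nu^*]$. So each derivative is bounded in $\|\cdot\|_x$, uniformly in $x$ and small $\epsilon$.

By (9), the averages of $F_D$ over the nodes $\epsilon T_\epsilon(g_i)$ and over $\xi_{\epsilon^2}$ differ by $O(\epsilon^r)$ in this norm. The remainder satisfies

$$\|F(\xi)-F_D(\xi)\|_x\lesssim\|\xi\|^r\big(1+\|F(\xi)\|_x\big).$$

This follows from Taylor's theorem if $\|\xi\|\le1$, and from the triangle inequality otherwise. At the nodes the remainder is $O(\epsilon^r)$.

A Gaussian integral gives $\|F(\xi)\|_x^2\lesssim e^{u^2/\nu^*}$. Since $u\sim N(0,\epsilon^2)$ at $\xi_{\epsilon^2}$, we get $\mathbb E\|F(\xi_{\epsilon^2})\|_x^2\lesssim1$. Also $\mathbb E\|\xi_{\epsilon^2}\|^{2r}\lesssim\epsilon^{2r}$. By the Cauchy–Schwarz inequality, the expected remainder is $O(\epsilon^r)$ too. This proves the proposition.

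*The other activations.* If $\sigma$ is linear or logarithmic, the parameter $\theta^*+s\mathbf e$ or $e^s\theta^*$, respectively, has $u\equiv s$. Place $s/\epsilon$ at the $k$ Gauss–Hermite nodes, with their weights, and take $\nu_\epsilon=\nu^*-\epsilon^2$. This rule has degree $2k-1$, so the density argument above applies with $\epsilon Z_1$ in place of $\xi_{\epsilon^2}$ and $r=2k$.

If $\sigma$ is regular and $C^2$, put mass $1/2$ on each of $\theta^*\pm\epsilon\mathbf e$ and keep the variance $\nu^*$. The first-order terms cancel, which gives $r=2$. ∎

### B.3 Proofs of Theorems 3 and 4

We use Le Cam's two-point bound. If two parameters at distance $\rho$ have $h^2\le1/(8n)$, their $n$-sample laws are within total variation distance $1/2$. Every estimator then has risk at least $\rho/4$ at one of them.

*Theorem 3.* Since $p_{\lambda^*,G_*}\ge\min(c,1)f_{G_*}$, Proposition 4 gives

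$$h^2(p_{\lambda^*,G_\epsilon},p_{\lambda^*,G_*})\lesssim(\lambda^*)^2\,\mathbb E\|f_{G_\epsilon}-f_{G_*}\|_X^2\lesssim(\lambda^*)^2\epsilon^{2r}.$$

Take $\epsilon=c'(n(\lambda^*)^2)^{-1/(2r)}$ with $c'$ small. Then $h^2\le1/(8n)$, both parameters lie in $\Xi_n$, and their $W_2$ distance has order $\epsilon$. ∎

*Theorem 4.* The probability of the event $\{f_G>f_0\}$ is affine in $\lambda$ with slope $V(f_G,f_0)$. Inverting its empirical frequency gives $\mathcal R_n(G)\le n^{-1/2}/V(f_G,f_0)$. Proposition 3 and $\mathcal R_n\le1$ give the upper bound.

For the lower bound, take $G=G_{C\epsilon}$ with $C$ large enough that $W(G,G_*)\ge\epsilon$. Since $p_{1/2,G}\ge f_0/2$, we have $h^2(p_{1/2,G},p_{1/2+\eta,G})\lesssim\eta^2\epsilon^{2r}$. Choose $\eta=c'\min\{1,n^{-1/2}\epsilon^{-r}\}$. ∎

### B.4 Proof of Theorem 5

We stop the process of Lemma 3, as Nguyen and Nguyen (2026) do with scalar Brownian motion. For $\xi=(\xi_1,\xi_2)$, write

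$$F(\xi,s)=f\big(y\,|\operatorname{arcsinh}((1+\xi_1)z+\xi_2),\ \nu^*-s\big).$$

Let $\tau$ be the first time $s$ at which $\max(|A_s-1|,|B_s|,s)=\rho$. The point $(\xi_\tau,\tau)$ lies in the union $\Gamma'$ of five faces of the box $[-\rho,\rho]^2\times[0,\rho]$, the bottom face being omitted. Let $\Gamma$ be the image of $\Gamma'$ under the injective affine map $(\xi,s)\mapsto(\theta(\xi),\nu^*-s)$.

*(i)* By Lemma 3 and the heat equation, $F(\xi_s,s)$ is a bounded martingale on $[0,\rho]$ for each $(x,y)$. Optional stopping gives $\mathbb EF(\xi_\tau,\tau)=f_{G_*}(y|x)$. The law of $(\xi_\tau,\tau)$ does not depend on $x$, and its image on $\Gamma$ is the required $H$.

*(ii)* The function $F$ is holomorphic on a complex polydisc of some radius $\rho_0$ about $0$. There $|F|\le Ce^{-cy^2}$, uniformly in $z\in I$. Take $\rho<\rho_0/2$. Cauchy's estimates along complex lines through $0$ show that the Taylor polynomial of degree $N$ approximates $F$ on $\Gamma'$ within $C2^{-N}e^{-cy^2}$.

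Polynomials of degree at most $N$, restricted to $\Gamma'$, form a space of dimension at most $5\binom{N+2}2$. By Carathéodory's theorem, some probability measure on $\Gamma'$ with at most $5\binom{N+2}2+1$ atoms gives them the same integrals as the law of $(\xi_\tau,\tau)$. Its image $H_k$ satisfies $V(f_{H_k},f_{G_*})\le C2^{-N}$. Take $N$ of order $\sqrt k$, and enlarge $C$ to cover small $k$. ∎

Part (i) also holds for linear and logarithmic $\sigma$. Use the same argument with the parameter $\theta^*+w_s\mathbf e$ or $e^{w_s}\theta^*$.

## C PROOF FOR DENSITY ESTIMATION RATE

We use Theorem 7.4 of van de Geer (2000). Let $p_0$ be the true density, and let $H_B$ be the $L^2$ bracketing entropy of $\{\sqrt{(p+p_0)/2}\}$ as $p$ ranges over the model. Suppose that $\psi(\delta)\ge\max\{\delta,\int_0^\delta H_B^{1/2}\}$ and that $\psi(\delta)/\delta^2$ is non-increasing. Then, for a universal $c$, the condition $\sqrt n\delta_n^2\ge c\psi(\delta_n)$ implies

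$$\mathbb P(h(\widehat p_n,p_0)>\delta)\le ce^{-n\delta^2/c^2}\qquad\text{for all }\delta\ge\delta_n.$$

Our parameters $(\lambda,\pi_i,\theta_i,\nu)$ lie in a compact subset of a Euclidean space. Moving them by $\eta$ changes $p_{\lambda,G}$ pointwise by at most $C\eta(f_0+e^{-c'y^2})$. An $\eta$-net thus gives polynomially many brackets of $L^1$ width $O(\eta)$. Their square roots have $L^2$ width $O(\sqrt\eta)$.

Hence $H_B(\delta)\lesssim\log(e+1/\delta)$, uniformly in $p_0$. Take $\psi(\delta)=C\delta\sqrt{\log(e+1/\delta)}$ and $\delta_n\asymp\sqrt{\log n/n}$. Integrating the tail bound proves Theorem 1. ∎

## D PROOFS FOR AUXILIARY RESULTS

### D.1 Proof of Proposition 1

Suppose that a sequence of combinations $g=\eta_1f_G+\eta_2f_{G_*}$ tends to $f_0$ in $L^1$. Along a subsequence, the parameters of $G$ converge, and $g(\cdot|x)\to f_0(\cdot|x)$ in $L^1(dy)$ for almost every $x$. As in Lemma 1, $g(\cdot|x)$ is annihilated by

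$$\Big(\partial_y+\frac{y-\sigma(z)}{\nu^*}\Big)^{k+1}\prod_{i=1}^k\Big(\partial_y+\frac{y-\sigma(\theta_i^\top\tilde x)}{\nu}\Big).$$

These operators do not involve $\eta_1$ or $\eta_2$, and their coefficients converge. So $f_0(\cdot|x)$ solves a monic linear differential equation with polynomial coefficients, in the sense of distributions. Every such solution is entire, which contradicts the hypothesis. ∎

### D.2 Proof of Proposition 2

A non-zero polynomial of degree at most two that is non-negative on $\mathbb R$ has one of the forms

$$\alpha^{-2},\qquad\alpha^{-2}(z-c)^2,\qquad\alpha^{-2}\big((z-c)^2+s^2\big).$$

If $q\cdot(\sigma')^2=1$ almost everywhere on $I$, continuity extends the equation to all of $I$. Then $\sigma'$ has constant sign and equals $\pm q^{-1/2}$. Integration gives the three listed functions. Differentiating them gives the converse. ∎
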